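# Moments of Microstructure Noise without Mixing Rates: Limit Theorems and a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the joint moments of dependent microstructure noise from about $n$ observations of an Itô semimartingale plus noise, allowing jumps, random observation times and a stochastic noise scale. Suppose that averages of $m$ consecutive products of noise variables fluctuate at order at most $m^{-v/2}$, with $v\in(0,1)$ unknown. For moments of any order, we construct a data-driven estimator that is within $O_P(n^{-3v/(2v+3)}\log^2n)$ of an infeasible estimator based on the noise itself. This gives feasible root-$n$ central limit theorems under logarithmic $\rho$-mixing, under strong mixing with any exponent above one, and for long-memory linear noise with $v>3/4$. For auto-covariances the exponent is optimal: the minimax rate is $n^{-\min\{1/2,\,3v/(2v+3)\}}$.

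## 1 Introduction

Transaction prices differ from efficient prices because of spreads, discreteness and other frictions. The difference, called microstructure noise, dominates returns at the highest frequencies. Its size and serial dependence describe the trading process, and they determine how volatility should be estimated.

Jacod, Li and Zheng (2013), henceforth JLZ, estimate all joint moments of the noise by subtracting local averages from the observed prices. Their main results, Theorems 3.4 and 3.5, are root-$n$ central limit theorems. They require $\rho$-mixing coefficients of order $k^{-v}$ with $v>1$, and an averaging window between $n^{1/(2v)}$ and $n^{1/2}$. A lower bound on $v$ must therefore be known.

The journal version (Jacod, Li and Zheng, 2017) combines random times with a stochastic noise scale. Li and Linton (2022) estimate arbitrary moments from products of disjoint increments. Both papers retain polynomial $\rho$-mixing and a window tied to the mixing exponent. For second moments, Li, Laeven and Vellekoop (2020) work under strong mixing with an exponent above two and correct the finite-sample bias caused by volatility. Da and Xiu (2021) fit moving-average models by quasi-likelihood, and Chang, Delaigle, Hall and Tang (2018) treat independent noise. To our knowledge, no central limit theorem for the noise moments covers non-summable auto-covariances, and no lower bound shows how much persistence can be allowed.

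Persistent noise resembles the efficient price over long stretches. How persistent can it be before its moments cease to be estimable at the root-$n$ rate?

This article answers the question. We replace mixing by a bound on partial sums, indexed by $v\in(0,1)$, which allows auto-covariances of order $k^{-v}$. We prove three things.

1. For every $v$ and every joint moment, an estimator that does not use $v$ matches an infeasible estimator up to $O_P(n^{-3v/(2v+3)}\log^2n)$.
2. A feasible root-$n$ central limit theorem holds if $\sum_l\rho_{2^l}<\infty$, or if the noise is strongly mixing with an exponent above one, or if it is a linear process with $v>3/4$. With a constant noise scale, asymptotic normality holds under $\rho$-mixing with no rate at all.
3. For auto-covariances, no estimator improves on the exponent $3v/(2v+3)$. The root-$n$ rate is uniformly attainable exactly when $v\ge3/4$, and uniform first-order equivalence with the infeasible estimator exactly when $v>3/4$.

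For fractionally integrated noise, $v>3/4$ means $d<1/8$. When the series is observed directly, the corresponding threshold is $d<1/4$ (see Horváth and Kokoszka, 2008). The gap is the cost of not observing the efficient price.

We use the local averaging of JLZ, a two-scale combination in the spirit of Zhang, Mykland and Aït-Sahalia (2005), and the selection principle of Lepski (1990). The new step is an expansion valid for windows much longer than $n^{1/2}$. It shows that, for moments of every order, the leading effects of drift, volatility, jumps and the end of the sample are all proportional to the window length. One subtraction removes them together.

Section 2 gives the assumptions, Section 3 the results, and Section 4 a discussion. Proofs are in Appendix A.

## 2 Setting and assumptions

The efficient log-price is an Itô semimartingale on $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$:
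$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta1_{\{|\delta|\le1\}})\star(\mathfrak p-\mathfrak q)_t+(\delta1_{\{|\delta|>1\}})\star\mathfrak p_t .\tag{2.1}$$
Here $W$ is a Brownian motion and $\mathfrak p$ is a Poisson random measure with compensator $\mathfrak q=dt\otimes\lambda(dz)$. A second process $\gamma$ gives the scale of the noise. Our first assumption is that of JLZ.

**Assumption (H).** Each of $X$ and $\gamma$ has the form (2.1), with its own coefficients. In each case $b$ is locally bounded and $\sigma$ is càdlàg. Moreover $|\delta(\omega,t,z)|\wedge1\le J_m(z)$ for $t\le\tau_m(\omega)$, for some stopping times $\tau_m\uparrow\infty$ and deterministic $J_m\in L^2(\lambda)$.

The horizon $T>0$ is fixed. At stage $n$, observations occur at stopping times $0=T(n,0)<T(n,1)<\cdots$ increasing to infinity. Let $N=N_n=\min\{i:T(n,i)>T\}$ be the sample size. The data are
$$Y_i=X_{T(n,i)}+\gamma_{T(n,i)}\,\chi_i,\qquad 0\le i<N .$$

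**Assumption (O).** For some deterministic $\Delta_n\to0$, the sequence $\Delta_nN_n$ is bounded in probability. For each $\eta>0$ there are a constant $A$ and stopping times $S_n\le T$ such that $\limsup_n\mathbb P(S_n<T)\le\eta$ and the times $t_i=T(n,i)\wedge S_n$ satisfy
$$\mathbb E\big((t_i-t_{i-1})^2\mid\mathcal F_{t_{i-1}}\big)\le A\Delta_n^2,\qquad i\ge1 .$$

**Remark 2.1.** Regular and Poisson sampling satisfy (O) with $S_n=T$. Assumption (NO-1) of JLZ, under which the largest duration is $O_P(\Delta_n)$, also implies (O): stop when a duration first exceeds a large multiple of $\Delta_n$. The times may depend on $X$ and $\gamma$, and no limiting sampling density is required.

Throughout, $(\chi_i)_{i\in\mathbb Z}$ is strictly stationary, centered and independent of $\mathcal F_\infty=\bigvee_t\mathcal F_t$, and it has moments of all orders.

Let $\mathcal J$ be the set of finite sequences $\mathbf j=(j_1,\dots,j_q)$ of nonnegative integers, with length $q=q(\mathbf j)$. For $Q\subset\{1,\dots,q\}$, let $\mathbf j_Q=(j_r)_{r\in Q}$. Let $\mathbf j_{-r}$ be $\mathbf j$ with its $r$th entry deleted. With empty products equal to one, set
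$$\chi_i(\mathbf j)=\prod_{r=1}^q\chi_{i+j_r},\qquad R(\mathbf j)=\mathbb E\chi_0(\mathbf j),$$
$$\zeta_i(\mathbf j)=\chi_i(\mathbf j)-R(\mathbf j),\qquad \xi_i(\mathbf j)=\zeta_i(\mathbf j)-\sum_{r=1}^qR(\mathbf j_{-r})\chi_{i+j_r}.$$
The variable $\xi_i(\mathbf j)$ is the influence function of a mean-centered sample moment.

**Assumption (N-$v$)**, for $v\in(0,1)$. For each $\mathbf j\in\mathcal J$ there are $p>2$ and $K$ such that
$$\Big\|\sum_{i=0}^{m-1}\zeta_i(\mathbf j)\Big\|_p\le Km^{1-v/2},\qquad m\ge1 .$$

This is the only dependence condition needed for rates. For limit laws, the infeasible estimator must itself be asymptotically normal.

**Assumption (C).**

(i) For each finite $\mathcal J_0\subset\mathcal J$, the vectors $\Xi_m=\big(\sum_{i=0}^{m-1}\xi_i(\mathbf j)\big)_{\mathbf j\in\mathcal J_0}$ satisfy $m^{-1}\mathbb E\,\Xi_m\Xi_m^\top\to\Sigma$ for some matrix $\Sigma$. For each $L$, the vectors $m^{-1/2}(\Xi_{(l+1)m}-\Xi_{lm})$, $0\le l<L$, converge jointly in law to independent $\mathcal N(0,\Sigma)$ vectors.

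(ii) For each $\mathbf j$ there is $\beta<3/4$ with $\|\sum_{i=0}^{m-1}\zeta_i(\mathbf j)\|_4=O(m^\beta)$.

Let $\rho_k$ and $\alpha_k$ be the maximal correlation and the strong mixing coefficient between $\sigma(\chi_i:i\le0)$ and $\sigma(\chi_i:i\ge k)$.

**Proposition 2.2.**

(a) If $\rho_k\to0$, then (N-$v$) holds for all $v<1$. If $\sum_l\rho_{2^l}<\infty$, then (C) also holds.

(b) If $\alpha_k=O(k^{-v'})$ for some $v'>1$, then (N-$v$) holds for all $v<1$, and (C) holds.

(c) Let $(e_i)$ be i.i.d. and centered, with all moments finite. Suppose that, for some $v\in(0,1)$,
$$\chi_i=\sum_{m\ge0}a_me_{i-m},\qquad |a_m|\le A(1+m)^{-(1+v)/2}.\tag{2.2}$$
Then (N-$v$) holds. If $v>1/2$, then (C) also holds.

The summability in (a) allows $\rho_k=O((\log k)^{-1-\epsilon})$, whereas JLZ need $\rho_k=O(k^{-1-\epsilon})$. Part (c) covers ARFIMA noise with $d=(1-v)/2$.

## 3 Estimation of the noise moments

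As in JLZ, the scale of $\chi$ cannot be separated from that of $\gamma$. For $q=q(\mathbf j)\ge2$, our target is
$$R_n(\mathbf j)=R(\mathbf j)\,\Gamma_n(q),\qquad \Gamma_n(q)=\frac1N\sum_{i=0}^{N-1}\gamma_{T(n,i)}^q ,$$
which equals $R(\mathbf j)$ when $\gamma\equiv1$. Our benchmark is the infeasible estimator
$$R_n^*(\mathbf j)=R_n(\mathbf j)+\frac1N\sum_{i=0}^{N-1}\gamma_{T(n,i)}^q\,\xi_i(\mathbf j).$$
When $\gamma\equiv1$ and $q=2$, this is the sample auto-covariance of the true noise. When $\gamma\equiv1$ and $q\ge3$, it is the linearization of the centered sample moment.

### 3.1 Consistency and rates

For integers $k$ with $\max_rj_r<k\le N/4$, define
$$\bar Y_i^k=\frac1{k^2}\sum_{l,l'=0}^{k-1}Y_{i+l+l'},\qquad U(\mathbf j,k)=\sum_{i=0}^{N-2k-1}\prod_{r=1}^q\big(Y_{i+j_r}-\bar Y_i^k\big),$$
with the same formulas for the window $2k$, and set
$$\widehat R_n(\mathbf j,k)=\frac{2U(\mathbf j,k)-U(\mathbf j,2k)}N .$$

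To choose the window, let $\mathcal K_n$ be the set of powers of two in $[N^{3/5},N/4]$. Let $\hat k$ be the smallest $k\in\mathcal K_n$ such that
$$|\widehat R_n(\mathbf j,k)-\widehat R_n(\mathbf j,l)|\le(l/N)^{3/2}(\log N)^2\quad\text{for all }l\in\mathcal K_n,\ l\ge k .\tag{3.1}$$
Put $\widehat R_n(\mathbf j)=\widehat R_n(\mathbf j,\hat k)$. This uses neither $v$ nor $\Delta_n$. All statistics are set to zero when $N$ is too small for them to be defined.

**Theorem 3.1.** Assume (H), (O) and (N-$v$).

(a) If $k_n$ is deterministic, $k_n\ge\Delta_n^{-1/2}$ and $k_n\Delta_n\to0$, then
$$\widehat R_n(\mathbf j,k_n)-R_n^*(\mathbf j)=O_P\big(k_n^{-v}+(k_n\Delta_n)^{3/2}\big).$$

(b) The data-driven estimator satisfies
$$\widehat R_n(\mathbf j)-R_n^*(\mathbf j)=O_P\big(N^{-3v/(2v+3)}(\log N)^2\big).$$

The bound in (b) is $o_P(N^{-1/2})$ when $v>3/4$. For those $v$, so is the bound in (a) with the single choice $k_n\asymp\Delta_n^{-2/3}/\log(1/\Delta_n)$. This window may replace $\hat k$ in the limit theorems below.

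### 3.2 Central limit theorems

Fix a finite set $\mathcal J_0$ of sequences of length at least two, and let $\mu$ be their largest entry. Define a vector $Z^n$ and a matrix $\Sigma_n$ by
$$Z^{n,\mathbf j}=\sqrt N\big(\widehat R_n(\mathbf j)-R_n(\mathbf j)\big),\qquad \Sigma_n^{\mathbf j,\mathbf j'}=\Sigma^{\mathbf j,\mathbf j'}\,\Gamma_n\big(q(\mathbf j)+q(\mathbf j')\big).$$

We estimate $\Sigma_n$ from differences of adjacent block statistics, a device used by Wu and Zhao (2007) and Mykland and Zhang (2017). Let $k'$ be the power of two in $[N^{1/3},2N^{1/3})$. Put $I_l=\{lk',\dots,(l+1)k'-1\}$ and $L_n=\lfloor(N-\mu)/k'\rfloor$, and set
$$B_l(\mathbf j)=\sum_{i\in I_l}\prod_{r=1}^{q(\mathbf j)}\Big(Y_{i+j_r}-\frac1{k'}\sum_{s\in I_l}Y_s\Big),$$
$$\widehat\Sigma_n^{\mathbf j,\mathbf j'}=\frac1{2N}\sum_{l=1}^{L_n-1}\big(B_l(\mathbf j)-B_{l-1}(\mathbf j)\big)\big(B_l(\mathbf j')-B_{l-1}(\mathbf j')\big).$$
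This matrix is positive semidefinite.

**Theorem 3.2.** Assume (H), (O), (C), and (N-$v$) for some $v>3/4$.

(a) For every $C>0$,
$$\sup_{|u|\le C}\Big|\mathbb E\big(e^{\mathrm i u^\top Z^n}\mid\mathcal F_\infty\big)-e^{-u^\top\Sigma_nu/2}\Big|\xrightarrow{\mathbb P}0 .$$
In particular, if $\Sigma_n\to\Sigma_\infty$ in probability, then $Z^n$ converges $\mathcal F_\infty$-stably in law to a conditionally $\mathcal N(0,\Sigma_\infty)$ vector.

(b) $\widehat\Sigma_n-\Sigma_n\to0$ in probability.

(c) If $1/\Sigma_n^{\mathbf j,\mathbf j}$ is bounded in probability, then $Z^{n,\mathbf j}/(\widehat\Sigma_n^{\mathbf j,\mathbf j})^{1/2}\to\mathcal N(0,1)$ in law.

**Remark 3.3.** Both settings of JLZ are covered. Under their (NO-1), $\Gamma_n\equiv1$. Under regular sampling, as in their (NO-2), the usual Riemann-sum estimate for semimartingales gives $\Gamma_n(q)=T^{-1}\int_0^T\gamma_s^q\,ds+O_P(\Delta_n)$, so the integral may be used for centering.

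With random times, centering at a limit of $\Gamma_n(q)$ adds an $\mathcal F_\infty$-measurable term to $Z^n$. Because (a) is conditional on $\mathcal F_\infty$, it holds jointly with any stable limit theorem for that term.

**Remark 3.4.** For $q=2$ we have $\xi=\zeta$, and under the assumptions of JLZ, $\Sigma$ is their matrix (3.8). For $q\ge3$, that formula in the 2013 preprint omits the linear part of $\xi$, which their estimator also needs. For example, take $X=0$, i.i.d. standard normal noise and $\mathbf j=(0,0,0)$. Expanding their product gives $\sum_i(\chi_i^3-3\chi_i)+o_P(\sqrt N)$, so the limiting variance is $6$ rather than $15$. This remark concerns the preprint only.

When the scale is constant, no mixing rate is needed.

**Theorem 3.5.** Assume (H), (O), $\gamma\equiv1$ and $\rho_k\to0$. Suppose that $s_m^2=\operatorname{Var}\big(\sum_{i=0}^{m-1}\xi_i(\mathbf j)\big)\to\infty$. Then $s_m^2/m$ is slowly varying, and
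$$\frac N{s_N}\big(\widehat R_n(\mathbf j)-R(\mathbf j)\big)\to\mathcal N(0,1)\quad\text{in law.}$$

### 3.3 The covariance and the correlation

Write $r(j)=R(0,j)$ and $\mathrm{Cor}(j)=r(j)/r(0)$. We estimate the correlation by $\widehat{\mathrm{Cor}}_n(j)=\widehat R_n(0,j)/\widehat R_n(0,0)$, where the arguments are the sequences $\mathbf j=(0,j)$ and $\mathbf j=(0,0)$. Take $\mathcal J_0=\{(0,0),(0,j)\}$ with $j\ge1$, and put $u=(-\mathrm{Cor}(j),1)^\top$ and $\hat u=(-\widehat{\mathrm{Cor}}_n(j),1)^\top$.

**Corollary 3.6.** Under the assumptions of Theorem 3.2, suppose that $r(0)>0$, $u^\top\Sigma u>0$, and $1/\Gamma_n(2)$ is bounded in probability. Then
$$\frac{\sqrt N\,\widehat R_n(0,0)}{(\hat u^\top\widehat\Sigma_n\hat u)^{1/2}}\big(\widehat{\mathrm{Cor}}_n(j)-\mathrm{Cor}(j)\big)\to\mathcal N(0,1)\quad\text{in law.}$$

We now turn to optimality. Let $T=1$, $T(n,i)=i/n$ and $\gamma\equiv1$. For $A\ge2$ and $v\in(0,1)$, let $\mathcal M(v,A)$ consist of the models in which:

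- $X$ satisfies (2.1) with $|b|,|\sigma|\le A$ and $|\delta|\le J\le A$, where $J$ is deterministic and $\int J^2d\lambda\le A$;
- $\chi$ satisfies (2.2), with $\|e_0\|_p\le Ap$ for all $p\ge2$.

**Theorem 3.7.** Put $\varphi_n=n^{-3v/(2v+3)}$ and $k_n=\lceil n^{3/(2v+3)}\rceil$.

(a) For every $\mathbf j$ with $q(\mathbf j)\ge2$, uniformly over $\mathcal M(v,A)$,
$$\widehat R_n(\mathbf j,k_n)-R_n^*(\mathbf j)=O_P(\varphi_n),\qquad \widehat R_n(\mathbf j,k_n)-R(\mathbf j)=O_P(\varphi_n\vee n^{-1/2}).$$

(b) For every $j\ge0$ there is $c>0$ such that all estimators $\tilde r_n$ based on $Y_0,\dots,Y_n$ satisfy
$$\liminf_n\sup_{\mathcal M(v,A)}\mathbb P\big(|\tilde r_n-R_n^*(0,j)|>c\varphi_n\big)\ge\tfrac14,$$
$$\liminf_n\sup_{\mathcal M(v,A)}\mathbb P\big(|\tilde r_n-r(j)|>c(\varphi_n\vee n^{-1/2})\big)\ge\tfrac14 .$$

The lower bounds use only Gaussian noise and Brownian prices with constant volatility. Jumps and stochastic volatility therefore cost nothing in rate.

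## 4 Conclusion and discussion

Inference on the moments of microstructure noise needs neither polynomial mixing nor prior knowledge of a mixing exponent. For auto-covariances, the limit of root-$n$ estimation is decay of order $k^{-3/4}$. Beyond it, a slowly mean-reverting component of the noise with variance much larger than $n^{-1/2}$ can be mistaken for a small increase in volatility.

Some questions remain. Our lower bounds concern auto-covariances, and we do not claim that the logarithmic factor in Theorem 3.1(b) is necessary. As in JLZ, the noise is uncorrelated with efficient returns. Finally, the results are asymptotic. The threshold in (3.1) may be multiplied by any positive constant, and we have not studied its finite-sample calibration.

## A Proofs

Write $\Delta=\Delta_n$. Constants $K$ do not depend on $n$, on the window or on summation indices, and $n$ is taken large.

Fix $\eta>0$. By standard localization (Jacod and Protter, 2012, Lemma 4.4.9), we may assume that $\Theta=(X,\gamma)$ and its coefficients are bounded, with $|\delta|\le J$ for a bounded $J\in L^2(\lambda)$. This changes the data only on an $\mathcal F_\infty$-measurable event of probability at most $\eta$. We now write continuous time as an argument. For a polynomial $f$ and stopping times $S\le S'\le T$, Itô's formula and Doob's inequality give
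$$\big|\mathbb E\big(f(\Theta(S'))-f(\Theta(S))\mid\mathcal F_S\big)\big|+\mathbb E\Big(\sup_{S\le t\le S'}|\Theta(t)-\Theta(S)|^2\,\Big|\,\mathcal F_S\Big)\le K\,\mathbb E(S'-S\mid\mathcal F_S).\tag{A.1}$$

Take $t_i$ from (O). For all $i\ge0$, put $\Theta_i=(X_i,\gamma_i)=\Theta(t_i)$ and $Y_i=X_i+\gamma_i\chi_i$. **The sequence $\Theta_i$ is constant for $i\ge N$.** On $\{S_n=T\}$, this constant is $\Theta(T)$, and the $Y_i$ with $i<N$ are the data.

Choose $A_1$ so that $M=\lceil A_1/\Delta\rceil$ satisfies $\mathbb P(N>M)\le\eta$. Define
$$\Omega_n=\Big\{S_n=T,\quad \frac1{A_2\Delta}\le N\le M,\quad \max_{1\le i\le M}(t_i-t_{i-1})\le A_2\sqrt\Delta\Big\}\in\mathcal F_\infty .$$
By (O), $\mathbb P(S_n=T,N\le m)\le\mathbb Et_m/T\le\sqrt A\,m\Delta/T$. The last condition in $\Omega_n$ fails with probability at most $MA\Delta/A_2^2$. Hence $\liminf_n\mathbb P(\Omega_n)\ge1-4\eta$ for large $A_2$. Since $\eta$ is arbitrary, it suffices to work on $\Omega_n$. We write
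$$V\lesssim c\quad\text{for}\quad\mathbb E(|V|1_{\Omega_n})\le Kc .$$

Let $\mathcal G=\sigma(\chi_i:i\in\mathbb Z)$, $\mathcal H_i=\mathcal F_{t_i}\vee\mathcal G$ and $x_i=X_i-X_{i-1}$. Let $u_i$ be either $f(\Theta_i)-f(\Theta_{i-1})$ or $x_i^e$ for an integer $e\ge1$. By (A.1), (O), boundedness and independence,
$$|\mathbb E(u_i\mid\mathcal H_{i-1})|+\mathbb E(u_i^2\mid\mathcal H_{i-1})\le K\Delta .\tag{A.2}$$
Split $u_i$ into its conditional mean and a martingale difference. For $\mathcal H_{i-1}$-measurable $C_i$ and $0\le s'-s\le2M$, we obtain
$$\mathbb E\Big(\Big|\sum_{s<i\le s'}C_iu_i\Big|^2\,\Big|\,\mathcal H_s\Big)\le K\Delta\sum_{s<i\le s'}\mathbb E(C_i^2\mid\mathcal H_s).\tag{A.3}$$
Also, the oscillation $\omega_{i,m}=\max_{0\le l\le m}|\Theta_{i+l}-\Theta_i|$ satisfies
$$\mathbb E(\omega_{i,m}^2\mid\mathcal H_i)\le Km\Delta .\tag{A.4}$$

### A.1 Results on stationary sequences

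We use three published results. In each, $(\psi_i)$ is centered and strictly stationary with all moments finite, and $\Psi_m=\sum_{i=0}^{m-1}\psi_i$.

- Shao (1995, Theorem 1.1): under $\rho$-mixing,
$$\mathbb E\Psi_m^4\le Km^2\exp\Big(K\sum_{l\le\log_2m}\rho_{2^l}\Big)+Km\exp\Big(K\sum_{l\le\log_2m}\rho_{2^l}^{1/2}\Big).$$
- Ibragimov (1975): if $\rho_k\to0$ and $\mathbb E\Psi_m^2\to\infty$, then $\mathbb E\Psi_m^2/m$ is slowly varying and $\Psi_m/\|\Psi_m\|_2\to\mathcal N(0,1)$. If $\sum_l\rho_{2^l}<\infty$, then $\mathbb E\Psi_m^2/m$ has a finite limit $s^2\ge0$, and $\Psi_m/\sqrt m\to\mathcal N(0,s^2)$.
- Ibragimov and Linnik (1971, Theorem 18.5.3): the last conclusion also holds if $\sum_k\alpha_k^{1-\epsilon}<\infty$ for some $\epsilon\in(0,1)$.

**Proof of Proposition 2.2.** 1) Linear combinations of the sequences $\zeta(\mathbf j)$ and $\xi(\mathbf j)$ inherit the mixing bounds of $\chi$, up to a fixed shift of the lag. If $\rho_k\to0$, Shao's inequality gives $\|\Psi_m\|_4\le K_\epsilon m^{1/2+\epsilon}$ for every $\epsilon>0$. This proves (N-$v$) and (C)(ii) in case (a).

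Under the summability in (a), or under (b), the cited theorems and the Cramér–Wold device give (C)(i) for one block. Deleting the last $\lfloor\sqrt m\rfloor$ terms of each block changes its normalized sum by $o(1)$ in $L^2$. The shortened blocks are asymptotically independent by mixing. This proves (C)(i).

2) In case (b), interpolation between $\|\Psi_m\|_2\le K\sqrt m$ and $\|\Psi_m\|_4\le Km$ gives (N-$v$), with $p$ close to $2$.

Fix $v''\in(1,v'\wedge2)$. If $i_1\le\dots\le i_4$ have largest consecutive gap $g$, the covariance inequality for strongly mixing sequences gives
$$|\mathbb E\psi_{i_1}\psi_{i_2}\psi_{i_3}\psi_{i_4}|\le K(1+g)^{-v''}+|\mathbb E\psi_{i_1}\psi_{i_2}|\,|\mathbb E\psi_{i_3}\psi_{i_4}| .$$
There are at most $3m(1+g)^2$ such quadruples in $[0,m)$, and the covariances are summable. So $\mathbb E\Psi_m^4\le Km^{4-v''}$, which proves (C)(ii).

3) For (c) we use the projection method of Hannan (1979). That removing the linear part of a functional shortens its memory is classical; see Ho and Hsing (1997). Put $P_t=\mathbb E(\cdot\mid e_s,s\le t)-\mathbb E(\cdot\mid e_s,s<t)$ and
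$$F(y)=\prod_ry_r-\sum_rR(\mathbf j_{-r})y_r .$$
Fix $i\ge0$, and write $y=(\chi_{i+j_r})_r=y^-+\mathbf ae_0+y^+$. Here $\mathbf a=(a_{i+j_r})_r$, and $y^-$ and $y^+$ contain the innovations with negative and positive indices. Then $\xi_i(\mathbf j)=F(y)-R(\mathbf j)$ and $\mathbb E\nabla F(y)=0$. Moreover, for all $p\ge2$,
$$|\mathbf a|\le K(1+i)^{-(1+v)/2},\qquad\|y^-\|_p\le K_p(1+i)^{-v/2}.$$

Obtain $y'$ from $y$ by replacing $e_0$ with an independent copy $e_0'$. Obtain $y''$ from $y$ by replacing all $e_s$, $s\le0$, with further independent copies. Then $y''$ has the law of $y$ and is independent of $e_0'$ and $(e_s)_{s\le0}$. Therefore
$$P_0\xi_i(\mathbf j)=\mathbb E\big(F(y)-F(y')-(e_0-e_0')\,\mathbf a^\top\nabla F(y'')\mid e_s,\ s\le0\big).$$
By the mean value theorem and Hölder's inequality, the $L^p$ norm of this variable is at most $K_p|\mathbf a|\big(|\mathbf a|+(1+i)^{-v/2}\big)$. Hence
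$$\|P_0\xi_i(\mathbf j)\|_p\le K_p(1+|i|)^{-1/2-v},\qquad\|P_0\zeta_i(\mathbf j)\|_p\le K_p(1+|i|)^{-(1+v)/2}.$$
These bounds also hold for $i<0$, where only finitely many projections are nonzero.

4) Let $\psi$ be $\xi(\mathbf j)$ or $\zeta(\mathbf j)$, and let $\theta_l=\|P_0\psi_l\|_p$. Apply Burkholder's inequality to $\Psi_m=\sum_tP_t\Psi_m$, and then Young's convolution inequality:
$$\|\Psi_m\|_p\le K\Big(\sum_t\Big(\sum_{i=0}^{m-1}\theta_{i-t}\Big)^2\Big)^{1/2}\le K\sqrt m\sum_{l\le m}\theta_l+Km\Big(\sum_{l>m}\theta_l^2\Big)^{1/2}.$$
For $\psi=\zeta(\mathbf j)$, this proves (N-$v$) with any $p$, and hence (C)(ii) when $v>1/2$. For $\psi=\xi(\mathbf j)$, it gives
$$\Big\|\sum_{i=0}^{m-1}\xi_i(\mathbf j)\Big\|_2\le Km^{1-u}\qquad\text{if }0<u\le\tfrac12\text{ and }u<v .\tag{A.5}$$

Finally, let $v>1/2$, $\psi=\xi(\mathbf j)$ and $p=2$, so that $\sum_l\theta_l<\infty$. The variables $d_t=\sum_lP_t\psi_{t+l}$ are stationary ergodic martingale differences in $L^2$, and
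$$\Big\|\Psi_m-\sum_{t=0}^{m-1}d_t\Big\|_2\le\sum_l\theta_l\sqrt{2(|l|\wedge m)}=o(\sqrt m).$$
The multivariate invariance principle for such martingale differences gives (C)(i). ∎

### A.2 Two auxiliary lemmas

Until the end of the proof of Proposition A.3, $k$ is deterministic with $\Delta^{-1/2}\le k\le M$, and
$$h=k\Delta\le K,\qquad a=k^{-v/2}.$$
In this part, $\lesssim$ refers to the event $\Omega_n\cap\{2k\le N\}$.

The first lemma controls the end of the sample. An argument is needed because $N-2k$ is not a stopping index.

**Lemma A.1.** The variable $\varpi=\max_{i\ge N-2k}|\Theta_i-\Theta_N|$ satisfies $\varpi\lesssim\sqrt h$.

*Proof.* Let $z\ge2A_2$. The index $\nu=\min\{i:t_i\ge T-zh\}$ is a stopping time for $(\mathcal F_{t_i})_i$. Suppose that $\Omega_n\cap\{2k\le N\}$ occurs and $t_{N-2k}<T-zh$. Then $N-2k<\nu\le N$, so $t_{\nu+2k}=T$. Since $\sqrt\Delta\le h$, we also have $t_\nu\le T-zh/2$.

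By (O), $\mathbb E\big((t_{\nu+2k}-t_\nu)^21_{\{\nu<\infty\}}\big)\le4Ah^2$. So the event just described has probability at most $K/z^2$. Applying (A.1) on $[(T-zh)^+,T]$, we get
$$\mathbb P\big(\varpi>y\sqrt h,\ \Omega_n,\ 2k\le N\big)\le K/z^2+Kz/y^2 .$$
For large $y$, take $z=y^{2/3}$. The resulting bound $Ky^{-4/3}$ is integrable at infinity. ∎

**Lemma A.2.** Let $r\in\{1,2\}$. Let $(V_i)_{i\in\mathbb Z}$ be $\mathcal F_\infty$-measurable and vanish outside a finite deterministic set. Let $(\psi_i)$ be $\mathcal G$-measurable, and put $\psi_i^{(m)}=m^{-1}\sum_{l=0}^{m-1}\psi_{i+l}$. Suppose that, for $1\le m\le k$,
$$\sup_i\|\psi_i^{(m)}\|_r\le cm^{-v/2},\qquad\sum_i\|V_i\|_r\le B,\qquad\sum_i\|V_i-V_{i-m}\|_r\le B\sqrt{m/k}.$$
Then $\|\sum_iV_i\psi_i\|_r\le KcBa$.

*Proof.* Let $k_0$ be the largest power of two not exceeding $k$. We have $\psi_i^{(m)}-\psi_i^{(2m)}=\frac12(\psi_i^{(m)}-\psi_{i+m}^{(m)})$, so
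$$\sum_iV_i\psi_i=\sum_iV_i\psi_i^{(k_0)}+\frac12\sum_{m=1,2,4,\dots,k_0/2}\ \sum_i(V_i-V_{i-m})\psi_i^{(m)} .$$
By independence, the norm is at most $cB\big(k_0^{-v/2}+k^{-1/2}\sum_mm^{(1-v)/2}\big)$. Since $v<1$, the dyadic sum is at most $Kk^{(1-v)/2}$. ∎

### A.3 Proof of the results of Section 3.1

**Proposition A.3.** Under (H), (O) and (N-$v$), there is a variable $\mathcal L_n$, not depending on $k$, such that
$$U(\mathbf j,k)-NR_n^*(\mathbf j)-k\mathcal L_n\lesssim a^2/\Delta+k\sqrt h .\tag{A.6}$$

*Proof.* Errors of order $ka$ or $1$ are admissible, because
$$1\le ka\le k^{1-v/3}=(a^2/\Delta)^{1/3}(k\sqrt h)^{2/3}\le a^2/\Delta+k\sqrt h .$$

Write $\bar Y_i^k=\sum_mw_mY_{i+m}$, and define $\bar X_i$ and $\bar\chi_i$ with the same weights. The weights are triangular, sum to one, are at most $1/k$, and vanish outside $[0,2k-2]$. For $l\ge1$, put
$$g_l=\sum_{m\ge l}w_m,\qquad\kappa_{i,l}=\sum_{m\ge l}w_m\chi_{i+m},$$
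and set
$$D_i=X_i-\bar X_i=-\sum_{l=1}^{2k}g_lx_{i+l},\qquad\Lambda_i=1+\sum_r|\chi_{i+j_r}|+\sum_mw_m|\chi_{i+m}| .$$
The variable $\Lambda_i$ is $\mathcal G$-measurable, and each of its moments is bounded.

Choose $p>2$ for which (N-$v$) holds for all subsequences of $\mathbf j$. Then
$$\|\bar\chi_i\|_p+\|\kappa_{i,l}\|_p\le Ka,\qquad\|\bar\chi_{i+1}-\bar\chi_i\|_p\le Ka/k .\tag{A.7}$$
The first bound follows by summation by parts. The second follows from $\bar\chi_{i+1}-\bar\chi_i=k^{-2}\sum_{l=0}^{k-1}(\chi_{i+k+l}-\chi_{i+l})$.

The variables $D_i$ are bounded and vanish for $i\ge N$. By (A.4),
$$\|D_i\|_2\le K\sqrt h,\qquad\|D_{i+m}-D_i\|_2+\|\gamma_{i+m}-\gamma_i\|_2\le K\sqrt{m\Delta}.\tag{A.8}$$

**1) Completing the sum.** Put $\Pi_i=\prod_r(Y_{i+j_r}-\bar Y_i^k)$ for all $i\ge0$. For $i\ge N-2k$,
$$|\Pi_i-\gamma_N^q\chi_i(\mathbf j)|\le K\Lambda_i^q(\varpi+|\bar\chi_i|).$$
Condition on $\mathcal F_\infty$, and use Lemma A.1, (A.7) and (N-$v$). This gives
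$$U(\mathbf j,k)-\sum_{i=0}^{N-1}\Pi_i+2k\gamma_N^qR(\mathbf j)\lesssim k\sqrt h+ka .$$

**2) Freezing the scale within each window.** We have
$$Y_{i+j_r}-\bar Y_i^k=\gamma_i(\chi_{i+j_r}-\bar\chi_i)+D_i+E_{i,r},$$
where
$$E_{i,r}=X_{i+j_r}-X_i+(\gamma_{i+j_r}-\gamma_i)\chi_{i+j_r}-\sum_{l=1}^{2k}(\gamma_{i+l}-\gamma_{i+l-1})\kappa_{i,l}.$$
The $\mathcal G$-measurable variable $\pi_i=k^{-1/2}(\Lambda_i^2+\sum_l\kappa_{i,l}^2)^{1/2}$ satisfies $\|\pi_i\|_p\le Ka$. By (A.2) and (A.3),
$$|\mathbb E(E_{i,r}\mid\mathcal H_i)|\le Kh\pi_i,\qquad\mathbb E(E_{i,r}^2\mid\mathcal H_i)\le Kh\pi_i^2 .$$

Define
$$\Pi_i'=\prod_r\big(\gamma_i(\chi_{i+j_r}-\bar\chi_i)+D_i\big),\qquad P_{i,r}=\prod_{s\ne r}\gamma_i(\chi_{i+j_s}-\bar\chi_i).$$
Replacing the factors one at a time gives $\Pi_i-\Pi_i'=\sum_rE_{i,r}P'_{i,r}$, where $|P'_{i,r}-P_{i,r}|\le K\Lambda_i^{q-1}\omega_{i,2k}$. The conditional Cauchy–Schwarz inequality and (A.4) give
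$$\mathbb E|E_{i,r}(P'_{i,r}-P_{i,r})|\le Kh\,\mathbb E(\pi_i\Lambda_i^{q-1})\le Kha .$$

Next, $P_{i,r}$ is $\mathcal H_i$-measurable. By Hölder's inequality and $p>2$,
$$\mathbb E\big|\mathbb E(E_{i,r}P_{i,r}\mid\mathcal H_i)\big|\le Kha,\qquad\mathbb E(E_{i,r}P_{i,r})^2\le Kha^2 .$$
The product $E_{i,r}P_{i,r}$ is $\mathcal H_{i+2k}$-measurable. After centering given $\mathcal H_i$, products whose indices differ by at least $2k$ are therefore orthogonal. Since $E_{i,r}=0$ for $i\ge N$, we may sum over the deterministic range $0\le i<M$. Thus
$$\sum_{i=0}^{N-1}(\Pi_i-\Pi_i')\lesssim Mha+(Mkha^2)^{1/2}\le Kka .$$

**3) Negligible terms.** Expanding the product gives
$$\Pi_i'=\sum\gamma_i^{q-d}D_i^d(-\bar\chi_i)^c\big(R(\mathbf j_Q)+\zeta_i(\mathbf j_Q)\big).$$
The sum is over ordered partitions $(Q,Q',Q'')$ of $\{1,\dots,q\}$, with empty parts allowed, and $c=|Q'|$, $d=|Q''|$. Put
$$V_i=\gamma_i^{q-d}D_i^d\,1_{\{0\le i<N\wedge M\}} .$$
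We must study $\sum_iV_i\psi_i$, where $\psi_i$ is $\bar\chi_i^c$ or $\bar\chi_i^c\zeta_i$, and $\zeta_i=\zeta_i(\mathbf j_Q)$. There are four negligible cases.

*(i) $c\ge2$.* By (A.7) and Hölder's inequality, $\mathbb E|V_i\psi_i|\le Ka^2$. The sum is $\lesssim a^2/\Delta$.

*(ii) $\psi_i=\bar\chi_i\zeta_i$.* Summation by parts, (A.7) and (N-$v$) give $\|\psi_i^{(m)}\|_1\le Kam^{-v/2}$ for $m\le k$. By (A.8), and because there are at most $2m$ boundary indices,
$$\sum_i\|V_i-V_{i-m}\|_1\le K(M\sqrt{m\Delta}+m)\le KM\sqrt{m/k}.$$
Lemma A.2 with $B=KM$ shows that the sum is $\lesssim a^2/\Delta$.

*(iii) $\psi_i\in\{\bar\chi_i,\zeta_i\}$ and $d\ge2$.* Now $\|\psi_i^{(m)}\|_2\le Km^{-v/2}$ for $m\le k$. Since $D_i=0$ for $i\ge N$, the indicator in $V_i$ may be replaced by $1_{\{0\le i<M\}}$. For $m\le i<M$,
$$|V_i-V_{i-m}|\le K(|D_i|+|D_{i-m}|)\big(|D_i-D_{i-m}|+|\gamma_i-\gamma_{i-m}|\big).$$
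Hence
$$\sum_i\|V_i\|_1\le KMh\le Kk,\qquad\sum_i\|V_i-V_{i-m}\|_1\le K(M\sqrt{hm\Delta}+mh)\le Kk\sqrt{m/k}.$$
By Lemma A.2, the sum is $\lesssim ka$.

*(iv) $\psi_i\in\{\bar\chi_i,\zeta_i\}$ and $d=1$.* On $\Omega_n$, changing the order of summation gives
$$\sum_iV_i\psi_i=-\sum_{s=1}^MC_sx_s,\qquad C_s=\sum_{i=0}^{s-1}g_{s-i}\gamma_i^{q-1}\psi_i .$$
The variable $C_s$ is $\mathcal H_{s-1}$-measurable. The sequence $i\mapsto g_{s-i}1_{\{0\le i<s\}}$ has at most $2k$ nonzero terms and total variation at most $2$. So the lag-$m$ differences of the weights $g_{s-i}\gamma_i^{q-1}1_{\{0\le i<s\}}$ have $L^2$ norms summing to at most $K(m+k\sqrt{m\Delta})$. Lemma A.2 with $r=2$ and $B=Kk$ gives $\|C_s\|_2\le Kka$. By (A.3), the sum is $\lesssim ka$.

**4) The remaining terms with $d=0$.** These add up to
$$\sum_{i=0}^{N-1}\gamma_i^q\Big(\chi_i(\mathbf j)-\sum_rR(\mathbf j_{-r})\bar\chi_i\Big).\tag{A.9}$$
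Fix $r$, and put
$$G_i=\sum_mw_m\sum_{l=0}^{m-1}\chi_{i+l}-\sum_{l=0}^{j_r-1}\chi_{i+l}.$$
Then $G_i$ is $\mathcal G$-measurable, $\|G_i\|_2\le Kka$, and $G_{i+1}-G_i=\bar\chi_i-\chi_{i+j_r}$. On $\Omega_n$,
$$\sum_{i=0}^{N-1}\gamma_i^q(\bar\chi_i-\chi_{i+j_r})=\gamma_N^qG_N-\gamma_0^qG_0-\sum_{i=1}^M(\gamma_i^q-\gamma_{i-1}^q)G_i .$$
This is $\lesssim ka$, by (A.3) and the independence of $N$ and $\mathcal G$. So (A.9) equals $NR_n^*(\mathbf j)$ up to an admissible error.

**5) The remaining terms with $d\ge1$.** These are $R(\mathbf j_Q)\sum_{i\ge0}\gamma_i^{q-d}D_i^d$, with $d=q-|Q|$.

Let $D_{i,l}=-\sum_{m=1}^lg_mx_{i+m}$. Since $g_m$ is monotone, summation by parts gives $|D_{i,l}|\le K\omega_{i,l}$. Write $D_i^d=\sum_{l=1}^{2k}(D_{i,l}^d-D_{i,l-1}^d)$, apply the binomial formula, and group the terms by $s=i+l$. On $\Omega_n$,
$$\sum_{i\ge0}\gamma_i^{q-d}D_i^d=\sum_{e=1}^d\sum_{s=1}^MC_{s,e}\,x_s^e,\qquad C_{s,e}=\binom de\sum_{l=1}^{s\wedge2k}(-g_l)^e\gamma_{s-l}^{q-d}D_{s-l,l-1}^{d-e}.$$
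Each $C_{s,e}$ is $\mathcal H_{s-1}$-measurable. If $e<d$, then $\|C_{s,e}\|_2\le Kk\sqrt h$. If $e=d$, then
$$\Big\|C_{s,d}-(-1)^d\gamma_{s-1}^{q-d}\sum_{l=1}^{2k}g_l^d\Big\|_2\le Kk\sqrt h+Kk\,1_{\{s<2k\}} .$$
By (A.3), the terms with $e<d$ and this replacement of $C_{s,d}$ contribute at most $K\big(\Delta(Mk^2h+k^3)\big)^{1/2}\le Kk\sqrt h$.

Let $U_1,U_2$ be independent and uniform on $[0,1]$. Then
$$g_l=\mathbb P(\lfloor kU_1\rfloor+\lfloor kU_2\rfloor\ge l)=\mathbb P(U_1+U_2>l/k)+O(1/k).$$
Hence $\sum_lg_l^d=kc_d+O(1)$, where $c_d=\int_0^2\mathbb P(U_1+U_2>z)^d\,dz$. By (A.3), $\sum_{s=1}^M\gamma_{s-1}^{q-d}x_s^d\lesssim1$, so the $O(1)$ term is admissible.

Steps 1–5 prove (A.6) with
$$\mathcal L_n=-2\gamma_N^qR(\mathbf j)+\sum_{d=1}^q(-1)^dc_d\sum_{|Q|=q-d}R(\mathbf j_Q)\sum_{s=1}^N\gamma_{s-1}^{q-d}x_s^d .\qquad∎$$

**Proof of Theorem 3.1.** The term $\mathcal L_n$ cancels in $2U(\mathbf j,k)-U(\mathbf j,2k)$. Hence, for all $k\ge\Delta^{-1/2}$,
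$$\mathbb E\Big(|\widehat R_n(\mathbf j,k)-R_n^*(\mathbf j)|\,1_{\Omega_n\cap\{4k\le N\}}\Big)\le K\big(k^{-v}+(k\Delta)^{3/2}\big).\tag{A.10}$$
This proves (a).

On $\Omega_n$ we have $N\asymp1/\Delta$, and $\mathcal K_n$ is contained in the set of powers of two in $[\Delta^{-1/2},M]$. That set has $O(\log(1/\Delta))$ elements. By (A.10), Markov's inequality and a union bound, the following holds on $\Omega_n$ outside an event of vanishing probability:
$$|\widehat R_n(\mathbf j,k)-R_n^*(\mathbf j)|\le\tfrac14\big(k^{-v}+(k/N)^{3/2}\big)(\log N)^2\quad\text{for all }k\in\mathcal K_n .$$
Let $k^*$ be the smallest power of two that is at least $N^{3/(2v+3)}$. It belongs to $\mathcal K_n$ for large $n$, and $k^{-v}\le(k/N)^{3/2}$ for $k\ge k^*$. So $k^*$ satisfies (3.1), and $\hat k\le k^*$. Applying (3.1) with $k=\hat k$ and $l=k^*$ gives
$$|\widehat R_n(\mathbf j)-R_n^*(\mathbf j)|\le\tfrac32(k^*/N)^{3/2}(\log N)^2\le KN^{-3v/(2v+3)}(\log N)^2 .\qquad∎$$

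### A.4 Proof of the results of Section 3.2

**Proof of Theorem 3.2.** 1) By Theorem 3.1(b), in proving (a) we may replace $Z^{n,\mathbf j}$ by $N^{-1/2}\sum_{i=0}^{N-1}\gamma_i^q\xi_i(\mathbf j)$. Fix $\epsilon\in(0,1)$, and put $m=\lceil\epsilon/\Delta\rceil$ and $L=\lceil N/m\rceil$. On $\Omega_n$, for each component,
$$\sum_{i=0}^{N-1}\gamma_i^q\xi_i-\sum_{l=0}^{L-1}\gamma_{lm}^q(\Xi_{(l+1)m}-\Xi_{lm})=\sum_{s=1}^M(\gamma_s^q-\gamma_{s-1}^q)(\Xi_{m\lceil s/m\rceil}-\Xi_s)-\gamma_N^q(\Xi_{Lm}-\Xi_N).$$
By (C)(i), $\|\Xi_t\|_2\le K\sqrt t$. So (A.3) and independence show that the right side is $\lesssim\sqrt m$. After division by $\sqrt N$, it is $\lesssim\sqrt\epsilon$.

Let $\widetilde Z^n$ be the vector of the sums over $l$, divided by $\sqrt N$. On $\Omega_n$, it is a linear function of a bounded number of normalized block sums, with bounded $\mathcal F_\infty$-measurable coefficients. Convergence in law implies locally uniform convergence of characteristic functions. So (C)(i) gives, uniformly on $\Omega_n$ and in $|u|\le C$,
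$$\mathbb E(e^{\mathrm iu^\top\widetilde Z^n}\mid\mathcal F_\infty)-e^{-u^\top\widetilde\Sigma_nu/2}\to0,\qquad\widetilde\Sigma_n^{\mathbf j,\mathbf j'}=\Sigma^{\mathbf j,\mathbf j'}\frac mN\sum_{l=0}^{L-1}\gamma_{lm}^{q+q'},$$
where $q'=q(\mathbf j')$. By (A.4), $\widetilde\Sigma_n-\Sigma_n\lesssim\sqrt\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (a).

2) We turn to (b). On $\Omega_n$, $k'$ takes a bounded number of deterministic values, all of order $\Delta^{-1/3}$. By a union bound, we may treat it as deterministic. Put $\tilde\gamma_l=\gamma_{(l-1)k'}$ and $H_l(\mathbf j)=k'^{-1/2}\sum_{i\in I_l}\xi_i(\mathbf j)$. We claim that
$$\sup_{l\ge1}\Big\|k'^{-1/2}\big(B_l(\mathbf j)-B_{l-1}(\mathbf j)\big)-\tilde\gamma_l^q\big(H_l(\mathbf j)-H_{l-1}(\mathbf j)\big)\Big\|_2\to0 .\tag{A.11}$$

Freeze $\Theta$ at index $(l-1)k'$ in both blocks. By (A.4), this changes each block statistic by at most $Kk'\sqrt{k'\Delta}=o(\sqrt{k'})$ in $L^2$. With hats denoting block means, a frozen block statistic equals
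$$k'\,\tilde\gamma_l^q\sum_Q(-\hat\chi)^{q-|Q|}\big(R(\mathbf j_Q)+\hat\zeta(\mathbf j_Q)\big).$$
By (C)(ii) and interpolation, these block means are $o(k'^{-1/4})$ in $L^{p'}$ for some $p'>4$. By Hölder's inequality, every term containing at least two of them is $o(\sqrt{k'})$ in $L^2$. The other terms add up to $\tilde\gamma_l^q\big(k'R(\mathbf j)+\sum_i\xi_i(\mathbf j)\big)$, with $i$ running over the block, plus boundary terms that are bounded in $L^2$. This proves (A.11).

3) Put $F_l=\frac12\big(H_l(\mathbf j)-H_{l-1}(\mathbf j)\big)\big(H_l(\mathbf j')-H_{l-1}(\mathbf j')\big)$. By (A.11), on $\Omega_n$,
$$\widehat\Sigma_n^{\mathbf j,\mathbf j'}=\frac{k'}N\sum_{l=1}^{L_n-1}\tilde\gamma_l^{q+q'}F_l+o_P(1).$$
By (C)(i), $H_0(\mathbf j)^2$ converges in law and its mean converges to the mean of the limit. It is therefore uniformly integrable. For fixed $m$, the vector $(F_1,\dots,F_m)$ converges in law to a segment of a 1-dependent sequence with mean $\Sigma^{\mathbf j,\mathbf j'}$ and finite variance. Hence
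$$\limsup_n\mathbb E\Big|\frac1m\sum_{l=1}^m(F_l-\Sigma^{\mathbf j,\mathbf j'})\Big|\le\frac K{\sqrt m}.$$

Divide the indices $l$ into consecutive groups of $m$. Freezing $\tilde\gamma_l$ in each group and dropping the incomplete group costs $\lesssim\sqrt{mk'\Delta}+mk'\Delta\to0$. By stationarity and conditioning on $\mathcal F_\infty$,
$$\frac{k'}N\sum_{l=1}^{L_n-1}\tilde\gamma_l^{q+q'}(F_l-\Sigma^{\mathbf j,\mathbf j'})\lesssim m^{-1/2}+o(1).$$
Finally, (A.4) gives $\frac{k'}N\sum_l\tilde\gamma_l^{q+q'}-\Gamma_n(q+q')\lesssim\sqrt{k'\Delta}$. Letting $n\to\infty$ and then $m\to\infty$ proves (b).

4) Since (a) is locally uniform in $u$, it applies to $\mathcal F_\infty$-measurable vectors $u$ that are bounded in probability. Take $u$ with $\mathbf j$th component $t/(\Sigma_n^{\mathbf j,\mathbf j})^{1/2}$ and all others zero. Together with (b), this proves (c). ∎

**Proof of Theorem 3.5.** Ibragimov's theorem gives the slow variation and the convergence $s_m^{-1}\sum_{i=0}^{m-1}\xi_i(\mathbf j)\to\mathcal N(0,1)$. Since $N$ is independent of $\chi$ and tends to infinity in probability, we may replace $m$ by $N$. By Proposition 2.2(a), Theorem 3.1(b) applies with $v=7/8$. It gives
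$$N\big(\widehat R_n(\mathbf j)-R_n^*(\mathbf j)\big)=O_P(N^{17/38}\log^2N),$$
which is $o_P(s_N)$ by slow variation. ∎

### A.5 Proof of the results of Section 3.3

**Proof of Corollary 3.6.** Since $R_n(0,j)=\mathrm{Cor}(j)R_n(0,0)$, we have
$$\sqrt N\,\widehat R_n(0,0)\big(\widehat{\mathrm{Cor}}_n(j)-\mathrm{Cor}(j)\big)=u^\top Z^n .$$
In particular, $\hat u\to u$ in probability. Also $u^\top\Sigma_nu\ge\Gamma_n(2)^2\,u^\top\Sigma u$ is bounded away from zero in probability. We conclude as in Step 4 above. ∎

**Proof of Theorem 3.7.** 1) The estimator is unchanged when $X_0$ is subtracted from the data. Stop $X-X_0$ when it leaves $[-C,C]$. This happens before time $1$ with probability at most $K/C^2$, uniformly over $\mathcal M(v,A)$. The constants in (A.1) and in Section A.1, and hence in (A.10), then depend only on $A,v,\mathbf j,C$. This proves the first part of (a). The second part follows from (A.5) with $u=\frac12\wedge\frac{3v}{2v+3}<v$.

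2) For (b), put $k=k_n$ and
$$\theta=1-\frac1k,\qquad\beta=k^{-(1+v)/2},\qquad s=\beta+\frac{\beta^2}{1-\theta^2}.$$
Then $s\sim\varphi_n/2$ and $s^2(n/k)^3\to1/4$. In particular $ns/k\to0$.

Let $\chi'$ be i.i.d. $\mathcal N(0,1+\beta)$. Let $\chi''$ be a centered stationary Gaussian sequence with auto-covariance $s\theta^{|m|}$. Consider two models, in each of which $X_0$, $W$, $\chi'$ and $\chi''$ are independent:

- Under $\mathbb P_0$: $\chi=\chi'$, $X_0\sim\mathcal N(0,1+s)$ and $X(t)=X_0+(1+2ns/k)^{1/2}W(t)$.
- Under $\mathbb P_1$: $\chi=\chi'+\chi''$, $X_0\sim\mathcal N(0,1)$ and $X(t)=X_0+W(t)$.

Comparing covariances shows that $\chi'+\chi''$ has the law of $e_i+\beta\sum_{m\ge0}\theta^me_{i-m}$, with standard normal $e_i$. Moreover,
$$\beta\theta^m(1+m)^{(1+v)/2}\le(1+m/k)e^{-m/k}\le1 .$$
So both models belong to $\mathcal M(v,A)$ for large $n$.

3) Put $Y_i'=Y_i-\chi_i'$. In both models, $Y'$ is independent of $\chi'$, and $\chi'$ has the same law. Let $C_0$ and $C_1$ be the covariance matrices, under $\mathbb P_0$ and $\mathbb P_1$, of the centered Gaussian vector
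$$\big(Y_0',\ \sqrt n(Y_1'-Y_0'),\dots,\sqrt n(Y_n'-Y_{n-1}')\big).$$
Both matrices dominate the identity, they have the same diagonal, and $C_0$ is diagonal. For $i,m\ge1$,
$$(C_1)_{0,m}=-\frac{\sqrt n\,s\,\theta^{m-1}}k,\qquad(C_1)_{i,i+m}=-\frac{n\,s\,\theta^{m-1}}{k^2}.$$
Since $\sum_{m\ge0}\theta^{2m}\le k$, the Frobenius norm satisfies
$$\|C_1-C_0\|_F^2\le\frac{2ns^2}k+\frac{2n^3s^2}{k^3}\to\frac12 .$$
The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\big((C_1-C_0)C_0^{-1}(C_1-C_0)C_1^{-1}\big)\le\tfrac12\|C_1-C_0\|_F^2 .$$
By Pinsker's inequality, the two laws of $(Y,\chi')$ are at total variation distance at most $1/2$ for large $n$. Every test based on $(Y,\chi')$ therefore errs with probability at least $1/4$ under one of the models.

4) The two values of $r(j)$ differ by $s\theta^j\sim\varphi_n/2$. Applying Step 3 to the test that selects the value closer to $\tilde r_n$ gives the lower bound $c\varphi_n$ for estimating $r(j)$.

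Next, put $R'=N^{-1}\sum_{i=0}^{N-1}\chi_i'\chi_{i+j}'$. Under $\mathbb P_0$, $R_n^*(0,j)=R'$. Under $\mathbb P_1$, the difference $R_n^*(0,j)-R'$ has mean $s\theta^j$. By the Gaussian fourth-moment formula, its variance is at most $K(s^2k/n+s/n)=o(s^2)$. Applying Step 3 to the test $\{\tilde r_n-R'>s/2\}$ proves the first assertion of (b), for any $c\le1/8$.

5) It remains to prove the bound $cn^{-1/2}$. Take $X=W$ and standard normal $e_i$. Let $\chi_i=z\,e_i$ if $j=0$, and $\chi_i=z\big(e_i+e_{i-j}/(1+j)\big)$ if $j\ge1$. Compare $z=1$ with $z=1+\epsilon/\sqrt n$. Both models lie in $\mathcal M(v,A)$, and their values of $r(j)$ differ by at least $2\epsilon/((1+j)\sqrt n)$.

The Kullback–Leibler divergence between the laws of the data is at most that between the laws of $(\chi_0,\dots,\chi_n)$. For $z=1+\epsilon/\sqrt n$, the latter is $\frac{n+1}2(z^2-1-\log z^2)\to\epsilon^2$. Taking $\epsilon=1/2$ and applying Pinsker's inequality completes the proof. ∎
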